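# With Dropout, the Rank Bound for SGD and Weight Decay Is Attained on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the rank bound of Galanti, Siegel, Gupte and Poggio can be improved. They showed that SGD with batch size $B$, learning rate $\mu$ and weight decay $\lambda$ produces weight matrices of $\epsilon$-rank at most $m_lB\log(2/\epsilon)/(2\mu\lambda)$, where $m_l$ is the number of patches of the layer. We prove matching lower bounds for networks trained with dropout. For wide sigmoid residual networks of any depth, every residual layer has $\epsilon$-rank
$$(1+o(1))\,\frac{m_lB\log(1/\epsilon)}{|\log(1-2\mu\lambda)|}\qquad(\epsilon\to0).$$
This holds for every bounded binary dataset, every initialization and every dropout rate in $(0,1)$, with no assumption on the trajectory. For arbitrary architectures and losses, we give an explicit converse that applies whenever the norms are stable and the gradients are neither sparse nor negligible. Finally, we determine the effect of momentum, a question raised in their paper. The leading constant of the rank then turns out to be discontinuous in $\mu\lambda$.

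## 1 Introduction

Weight matrices trained with stochastic gradient descent (SGD) and weight decay are often close to low rank. Galanti et al. [1] explained this by forgetting. Each sample contributes a gradient of rank at most $m_l$, and weight decay shrinks old contributions geometrically. The resulting bound uses nothing about the data. Its authors regard it as generally loose, but they use it to predict how the rank depends on $B$, $\mu$ and $\lambda$. An upper bound alone cannot establish such a prediction.

The bound counts every recent gradient as a new set of directions, so it seems to leave much room for improvement. Gradients may be aligned, and later updates may cancel earlier ones. Stronger collapse is indeed known in several settings. Two-layer ReLU networks are near rank two if all batch gradients are small [2]. SGD noise lowers the rank of deep linear networks [3] and can attract training to subnetworks [4]. In a mean-field limit, neurons concentrate on finitely many directions [5]. Dropout [6] also favors low-rank minimizers in linear networks [7].

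Less is known in the other direction. Timor et al. [8] gave two-point datasets on which unregularized gradient flow does not minimize rank. Closest to our mechanism, Sankar et al. [9] argued that noise, including Gaussian dropout, increases the exact rank of a linear network. Jin et al. [10] related dropout to the determinant of the weight covariance. These works do not bound the effective rank from below in terms of $B$, $\mu$ and $\lambda$.

**Table 1: Rank statements for trained networks.**

| Paper | Architecture | Data | Hypothesis on training | Result |
|---|---|---|---|---|
| [1] | General | Any | Norm ratios tend to 1 | Upper bound |
| [2] | Two-layer ReLU | Any | All batch gradients are small | Near rank two |
| [8] | Two-layer ReLU | Two points | Gradient flow, no weight decay | Rank is not minimized |
| Thm. 3.3 | General, with dropout | Any | Stable norms; dense, non-negligible gradients | Explicit two-sided bound |
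| Thms. 3.4, 3.5 | Sigmoid residual, with dropout | Any bounded, binary | None | Exact asymptotics, also with momentum |

**Contributions.** We show that dropout prevents gradients from cancelling one another, however the network adapts to the masks. This gives a converse to the bound of [1] for general architectures. For a family of convolutional residual networks, we prove the required properties of the trajectory and obtain an unconditional law for the rank. In this family, **no assumption on the data can improve the bound**. Its dependence on $m_l$, $B$, $\mu\lambda$ and $\epsilon$ is attained even on a single training point, and so is its constant $1/2$ as $\mu\lambda\to0$. To our knowledge, this is the first lower bound that matches [1] on every dataset. We also find the corresponding law for heavy-ball momentum.

## 2 Problem Setup

Let $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ be the singular values of a matrix $W$, and let $\|W\|=\sigma_1(W)$. The effective rank is
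$$\operatorname{rank}_\epsilon(W)=\#\{i:\sigma_i(W)>\epsilon\|W\|\}.$$
It is the least rank of a matrix within distance $\epsilon$ of $W/\|W\|$, so it is the quantity bounded in [1, Thm. 3.3] for the spectral norm. Throughout, $0<\mu\lambda\le1/4$ and
$$\gamma=1-2\mu\lambda,\qquad N=\frac{m_lB}{\log(1/\gamma)}=(1+O(\mu\lambda))\,\frac{m_lB}{2\mu\lambda}.$$

**Model architecture.** As in [1], samples are processed separately, and the gradient of one sample's loss with respect to $W^l$ has rank at most $m_l$. New independent dropout masks are drawn at each use of a sample.

A subset of $[p]$ is *$q$-random* if it contains each index independently with probability $q$. We say that $W^l$ *lies between dropouts of rate $q$* if it has a fixed $p\times p$ submatrix with the following property. Each sample's gradient $G$ with respect to this submatrix vanishes on a $q$-random set of rows and on a $q$-random set of columns, both determined by that sample's masks. For example, the layer
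$$u\mapsto\xi\odot\phi\big(W^l(\zeta\odot u)\big),$$
with masks $\xi,\zeta$ and a coordinatewise activation $\phi$, has this property whatever the rest of the network is. For a convolution, the submatrix is one tap of the kernel.

Our unconditional results concern the following *residual network*, with $p$ channels, $P$ positions and depth $L$. The taps of its convolutions are given by permutations $\pi_1=\mathrm{id},\pi_2,\dots,\pi_\nu$ of $[P]$. On input $x=(x_1,\dots,x_P)$ it computes, for $l\in[L]$,
$$
\begin{aligned}
h^0_j&=\phi(\sqrt p\,W^0x_j),&
z^l_j&=\sum_{o=1}^{\nu}W^{l,o}\big(\zeta^l_{\pi_o(j)}\odot h^{l-1}_{\pi_o(j)}\big),\\
h^l_j&=h^{l-1}_j+\xi^l_j\odot\phi(z^l_j),\qquad&
f(x)&=\frac1{P\sqrt p}\sum_{j=1}^P\langle w,\zeta^{L+1}_j\odot h^L_j\rangle .
\end{aligned}\tag{1}
$$
Here $\phi(z)=1/(1+e^{-z})$. The mask entries are independent, equal to $0$ with probability $q_0\in(0,1)$ and to $1$ otherwise. The factors $\sqrt p$ follow the feature-learning parametrization of [11]. The loss is $\ell=\log(1+e^{-yf(x)})$, and the data satisfy $\|x_j\|_2\le1$ and $y\in\{\pm1\}$.

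The kernel $W^l=[W^{l,1},\dots,W^{l,\nu}]$ has $m_l=P$. It lies between dropouts of rate $q=q_0^P$, with submatrix $W^{l,1}$. The case $P=\nu=1$ is a fully-connected residual network.

**Optimization.** We fix an arbitrary sequence of batches of size $B$ and an arbitrary initialization. Let $Z\ge2$ bound the Euclidean norm of the initial parameters. All parameters are trained by
$$W_{t+1}=\gamma W_t-\mu\Gamma_t+\beta(W_t-W_{t-1}),\qquad W_{-1}=W_0,$$
where $\Gamma_t$ is the batch average of the loss gradients and $\beta\in[0,1)$ is the momentum. Plain SGD is the case $\beta=0$.

Set $\kappa_{-1}=0$, $\kappa_0=1$ and $\kappa_{j+1}=(\gamma+\beta)\kappa_j-\beta\kappa_{j-1}$. Induction on $n\le T$ gives
$$W^l_T=\kappa_nW^l_{T-n}-\beta\kappa_{n-1}W^l_{T-n-1}+M_{T,n},\qquad M_{T,n}=-\mu\sum_{j=0}^{n-1}\kappa_j\Gamma^l_{T-1-j}.\tag{2}$$
A sample used at step $T-1-j$ has *age* $j$. For $\beta=0$ we have $\kappa_j=\gamma^j$, and (2) is the decomposition used in [1].

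## 3 Theoretical Results

We first show that a vector vanishing on a random set is far from any given low-dimensional subspace, unless it is nearly sparse. Applying this to successive gradients bounds products of singular values of $M_{T,n}$ from below. The argument of [1] bounds each singular value from above, and together these bounds determine the rank. All proofs are in Appendix A.

Fix an integer $s\ge1$. Let $\tau_s(z)$ be the Euclidean norm of $z$ after its $s$ largest entries in absolute value are deleted. Equivalently, it is the distance from $z$ to the $s$-sparse vectors.

> **Lemma 3.1.** Let $1\le k\le p$, let $V\subset\mathbb R^p$ be a fixed subspace of dimension at most $k$, and let $S$ be $q$-random. With probability at least $1-(2ep/k)^ke^{-qs/8}$, every $z$ that vanishes on $S$ satisfies
> $$\operatorname{dist}(z,V)\ge\tfrac{\sqrt q}{3}\,\tau_s(z).$$

The conclusion holds for all such $z$ at once. We need this because backpropagated signals depend on the masks. The proof uses the counting argument behind $\epsilon$-nets [12]. Separating nearly sparse vectors from the others is standard in random matrix theory [13].

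For a sample gradient $G$ of the submatrix, let $\theta(G)$ be the minimum of $\tau_s(z)$ over unit vectors $z$ in its column space or its row space. Define
$$\psi(G)=\tfrac q9\,\theta(G)^2\,\sigma_{m_l}(G),\qquad\psi(0)=0.$$
For a fully-connected layer, $G=\delta u^\top$. Then $\psi(G)$ is comparable to $q\|G\|$ unless $\delta$ or $u$ is concentrated on $s$ coordinates.

> **Lemma 3.2.** Let $W^l$ lie between dropouts of rate $q$. Fix $1\le n\le T$ with $k=m_lBn\le p$. With probability at least $1-2k(2ep/k)^ke^{-qs/8}$, the following holds for every $1\le n'\le n$. Let $I$ index the samples whose age $j(i)$ satisfies $j(i)<n'$ and $\kappa_{j(i)}\ne0$. Then
> $$\prod_{r=1}^{m_l|I|}\sigma_r(M_{T,n})\ \ge\ \prod_{i\in I}\Big(\frac{\mu}{B}\,|\kappa_{j(i)}|\,\psi(G_i)\Big)^{m_l}.$$

Thus the gradients add volume as if they were orthogonal, up to a factor for each gradient that depends only on $q$ and its density $\theta$. The proof writes a volume as a product of distances, as in the study of random determinants [14]. The lemma yields a converse to [1] for any architecture and loss.

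> **Theorem 3.3.** Let $\beta=0$ and let $W^l$ lie between dropouts of rate $q$. Fix $D\ge1$, $g\in(0,1]$, $0<\epsilon<g/2$ and $\eta\in(0,1)$. Put $n=\lceil\log(D/\epsilon)/\log(1/\gamma)\rceil$ and $k=m_lBn$. Suppose that $T\ge n$, $k\le p$ and
> $$s\ge\frac8q\Big(k\log\frac{2ep}{k}+\log\frac{2k}{\eta}\Big).$$
> With probability at least $1-\eta$, the following implication holds. If $W^l_T\ne0$,
>
> (a) $\|W^l_{T-j}\|\le D\|W^l_T\|$ for $0\le j\le n$, and
>
> (b) $\frac\mu B\psi(G)\ge g\|W^l_T\|$ for each of the last $Bn$ sample gradients $G$,
>
> then, with $X=\log\frac{D}{\gamma\epsilon}$ and $\Lambda=\log\frac{2D}{\gamma g}$,
> $$N\Big(X-\sqrt{2\Lambda X-\Lambda^2}\Big)-m_lB\ \le\ \operatorname{rank}_\epsilon(W^l_T)\ \le\ NX .$$

The upper bound is that of [1], whose norm assumption implies (a) with $D=2$ for large $T$. The ratio of the two bounds tends to one as $X/\Lambda\to\infty$. Hence a layer between dropouts can beat the bound of [1] at leading order only through nearly sparse or nearly degenerate gradients.

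The next theorem is our main result. It shows that neither possibility occurs in the residual network.

> **Theorem 3.4.** There are constants $c,C>0$, depending only on $\lambda,q_0,L,P,\nu$, with the following property. Train the network (1) with $\beta=0$ on any data and from any initialization. Let
> $$0<\epsilon\le\frac1N,\qquad p\ge CN\log\frac1\epsilon,\qquad T\ge\frac{C}{\mu\lambda}\log\frac{pZ}{\epsilon}.$$
> With probability at least $1-e^{-cp}$, every layer $l\in[L]$ satisfies
> $$\Big|\operatorname{rank}_\epsilon(W^l_T)-N\log\tfrac1\epsilon\Big|\le CN\sqrt{\log N\cdot\log\tfrac1\epsilon}\tag{3}$$
> and, with $J=\lceil\log(1/\epsilon)/\log(1/\gamma)\rceil$,
> $$\frac1J\sum_{t=T-J+1}^{T}\Big|\operatorname{rank}_\epsilon(W^l_t)-N\log\tfrac1\epsilon\Big|\le CN\log N.\tag{4}$$

By (3), the rank is $(1+o(1))N\log(1/\epsilon)$ whenever $\log(1/\epsilon)\gg\log N$, uniformly in $\mu$, $B$, the width, the time and the data. It is within a factor of two of this value already for $\epsilon\le N^{-C'}$, with a constant $C'$. By (4), the average error does not grow as $\epsilon\to0$. The width requirement is optimal up to $C$, since the rank cannot exceed $p$.

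The main step is to show that the backpropagated signal never dies. Dropout keeps a constant fraction of the readout weights away from zero. On a constant fraction of those channels, the masks also close every later residual branch. The signal then reaches layer $l$ through the skip connections alone, so nothing can cancel it.

We turn to momentum. Let $\rho\in(0,1)$ be the largest modulus of a root of the heavy-ball polynomial $z^2-(\gamma+\beta)z+\beta$ [15]. If its roots are non-real, equal to $\rho e^{\pm i\omega}$, and $\omega/\pi$ is a reduced fraction with denominator $Q$, put $\chi=1-1/Q$. In all other cases put $\chi=1$.

> **Theorem 3.5.** Fix $\mu,\lambda,\beta,B,q_0,L,P,\nu$. There are $c,C>0$ such that the following holds for the network (1) and all sufficiently small $\epsilon$. If $p\ge C\log(1/\epsilon)$ and $T\ge C\log(pZ/\epsilon)$, then with probability at least $1-e^{-cp}$, every layer $l\in[L]$ satisfies
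> $$\operatorname{rank}_\epsilon(W^l_T)=(\chi+o(1))\,\frac{m_lB\log(1/\epsilon)}{\log(1/\rho)}.$$
> The term $o(1)$ tends to zero with $\epsilon$, uniformly in $p$, $T$, the data and the initialization.

## 4 Consequences and Examples

**The effect of the hyperparameters.** Prediction 4.1 of [1] says that the rank decreases with smaller $B$, larger $\mu$ or larger $\lambda$. Each of these changes decreases $N$. By Theorem 3.4, for small enough $\epsilon$ and large enough $p$ and $T$, each change strictly decreases the rank of every residual layer with high probability. The comparison holds even if the two runs use different datasets.

**The effect of momentum.** For fixed $\beta$ and $\mu\lambda\to0$, we have $\log(1/\rho)\sim2\mu\lambda/(1-\beta)$. Momentum therefore multiplies the rank by $1-\beta$ in this limit.

Once $2\mu\lambda>(1-\sqrt\beta)^2$, the roots are non-real and $\rho=\sqrt\beta$. The leading constant then depends on $\mu$ and $\lambda$ only through $\chi$. It takes one value almost everywhere and drops on a dense countable set, so the predicted monotonicity fails. For example, $\beta=1/2$ and $\mu\lambda=1/4$ give
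$$(\kappa_j)_{j\ge0}=(1,1,\tfrac12,0,-\tfrac14,\dots),\qquad\chi=\tfrac34.$$

**Training without dropout.** Set every mask in (1) to one and start from zero. By symmetry, all channels remain equal, and each $W^l_T$ has rank at most one. Theorem 3.4 thus holds for every $q_0\in(0,1)$ and fails at $q_0=0$.

Without dropout, the bound can still be attained on special data. Take $f(x)=(Wx_1,\dots,Wx_P)$ with loss $\frac12\|f(x)-x\|^2$ and $W_0=0$. Let all patches in the dataset be distinct basis vectors, and cycle through $r$ batches with $\beta=0$.

The matrix stays diagonal. From one visit to the next, an entry evolves by $u\mapsto(\gamma-\mu/B)\gamma^{r-1}u+\mu/B$. For large $r$ this is a contraction with a fixed point $u_*>0$. The singular values therefore converge to $u_*\gamma^j$ for $0\le j<r$, each with multiplicity $PB$. This elementary example takes its rank from high-dimensional inputs and outputs. Theorem 3.4 needs neither.

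## 5 Conclusions

With dropout, counting the gradients that weight decay has not yet erased gives the correct effective rank. For the residual networks studied here, this is true on every dataset, with or without momentum. Any stronger general rank bound must exclude these networks, whatever it assumes about the data.

The results have limits. They require fresh masks and do not cover batch normalization. For ReLU networks, conditions (a) and (b) of Theorem 3.3 remain hypotheses. The constants in Theorem 3.4 grow rapidly with $L$, $P$ and $1/\lambda$, so the theorem does not explain experiments at widths below the bound. Like [1], we measure approximation of the weight matrices, and the function that they compute may be more compressible. It would be interesting to determine when ReLU networks trained with dropout escape the lower bound by becoming sparse.

## Appendix A: Proofs

We write $b=m_lB$ and $a=\log(1/\rho)$. For $\beta=0$ we have $\rho=\gamma$ and $N=b/a$. We use the following standard facts.

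- **Weyl's inequalities.** Adding a matrix $E$ changes each singular value by at most $\|E\|$. It changes the number of singular values above any threshold by at most $\operatorname{rank}E$.
- **Compression.** Passing to a submatrix, or multiplying by an orthogonal projection, does not increase any singular value.
- **Chernoff's bound.** A sum of independent indicators with mean $u$ is at most $u/2$ with probability at most $e^{-u/8}$.
- **The Sauer–Shelah lemma.** A family of subsets of a $2p$-element set with VC dimension at most $k$, where $1\le k\le2p$, has at most $(2ep/k)^k$ members.

### Proof of Lemma 3.1

For $v\in V$, let $A(v)=\{i:|v_i|>1\}$. This set is determined by which of the $2p$ linear functionals $v\mapsto\pm v_i$ exceed $1$.

Any $k+1$ of these functionals satisfy a nontrivial relation $\sum_r\alpha_rF_r=0$ on $V$. After a change of sign, $\sum_r\alpha_r\ge0$, so some $\alpha_r$ is positive. If $F_r(v)>1$ held exactly for the indices with $\alpha_r>0$, we would get
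$$0<\sum_r\alpha_r(F_r(v)-1)=-\sum_r\alpha_r\le0.$$
Hence no $k+1$ functionals are shattered, and there are at most $(2ep/k)^k$ sets $A(v)$.

Apply Chernoff's bound to each such set with more than $s$ elements. With the stated probability,
$$|A(v)\cap S|\ge\tfrac q2\,(|A(v)|-s)_+\qquad\text{for all }v\in V.$$
On this event, every $v\in V$ satisfies
$$\sum_{i\in S}v_i^2=\int_0^\infty|A(v/\sqrt u)\cap S|\,du\ \ge\ \frac q2\int_0^\infty(|A(v/\sqrt u)|-s)_+\,du=\frac q2\,\tau_s(v)^2.$$
If $z$ vanishes on $S$, the left side is at most $\|z-v\|_2^2$. Since $\tau_s$ is 1-Lipschitz,
$$\tau_s(z)\le\tau_s(v)+\|z-v\|_2\le\big(\sqrt{2/q}+1\big)\|z-v\|_2\le\tfrac3{\sqrt q}\|z-v\|_2 .$$
Minimizing over $v$ proves the lemma. ∎

### Proof of Lemma 3.2

List the last $Bn$ sample gradients as $G_1,\dots,G_{Bn}$ in order of use, with a fixed order inside each batch. The submatrix of $M_{T,n}$ is
$$M=\sum_i\alpha_iG_i,\qquad\alpha_i=-\mu\kappa_{j(i)}/B.$$
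By compression, it suffices to prove the inequality for $M$.

Let $V_i$ be the sum of the column spaces of $G_1,\dots,G_i$, and let $V_i'$ be the sum of their row spaces. The spaces $V_{i-1}$ and $V'_{i-1}$ have dimension at most $k$ and are independent of the masks of sample $i$. Apply Lemma 3.1 conditionally to each of these $2Bn\le2k$ spaces. With the stated probability,
$$\operatorname{dist}(z,V_{i-1})\ge\tfrac{\sqrt q}3\,\theta(G_i)\|z\|_2\tag{5}$$
for every nonzero $G_i$ and every $z$ in its column space, and likewise for row spaces. We work on this event.

Fix $n'$, and let $i_0$ be the first sample of age $n'-1$. We may assume $\psi(G_i)>0$ for all $i\in I$, since otherwise there is nothing to prove. For these $i$, take singular value decompositions $G_i=A_i\Sigma_i(A_i')^\top$, where $A_i$ and $A_i'$ have $m_l$ orthonormal columns.

Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of $V_{i_0-1}$ and $V'_{i_0-1}$. They annihilate all older gradients, so
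$$\Pi M\Pi'=A\Sigma(A')^\top,\qquad A=[\Pi A_i]_{i\in I},\quad A'=[\Pi'A_i']_{i\in I},\quad\Sigma=\operatorname{diag}(\alpha_i\Sigma_i)_{i\in I}.$$
Write $\operatorname{vol}(A)=\det(A^\top A)^{1/2}$. Compression and the QR factorizations of $A$ and $A'$ give
$$\prod_{r\le m_l|I|}\sigma_r(M)\ge\operatorname{vol}(A)\,|\det\Sigma|\,\operatorname{vol}(A').$$

The volume of $A$ is the product of the distances from each column to the span of the preceding columns. Subtract any combination of preceding columns from a column of $\Pi A_i$. The result has the form $z-v$, where $v\in V_{i-1}$ and $z$ is a column of $A_i$ minus a combination of other columns of $A_i$. Thus $\|z\|_2\ge1$, and by (5) the distance is at least $\sqrt q\,\theta(G_i)/3$.

The same holds for $A'$. Finally, $|\det\Sigma|\ge\prod_{i\in I}(|\alpha_i|\sigma_{m_l}(G_i))^{m_l}$. Multiplying the three bounds proves the lemma. ∎

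### Proof of Theorem 3.3

The event of Lemma 3.2 has probability at least $1-\eta$. Work on this event, assume (a) and (b), and divide all matrices by $\|W^l_T\|$.

Let $M=M_{T,n}$ and $R=\operatorname{rank}_\epsilon(W^l_T)$. By (2), $\|W^l_T-M\|\le D\gamma^n\le\epsilon$. Hence $R\le bn\le NX$, and
$$\sigma_i(M)\le2\epsilon\qquad(i>R).$$
For $0\le j\le n$, we have $M-M_{T,j}=\gamma^jW^l_{T-j}-\gamma^nW^l_{T-n}$ and $\operatorname{rank}M_{T,j}\le bj$. Hence
$$\sigma_i(M)\le2D\gamma^j\qquad(i>bj).$$

Put $x=\log(D/\epsilon)=X-a$ and $y=\log(2D/g)=\Lambda-a$, so that $x>y>0$. Let $n_0=\lceil R/b\rceil$ and $n'=\lceil(x-y)/a\rceil$. Both are at most $n$. Lemma 3.2 and (b) give
$$\prod_{i\le bn'}\sigma_i(M)\ge\prod_{j=0}^{n'-1}(g\gamma^j)^b.$$
If $n'\ge n_0$, bound the first $bn_0$ factors on the left by the second estimate above and the others by the first. Dividing by $(2\epsilon)^{bn'}$ and taking logarithms yields
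$$\sum_{j=0}^{n'-1}(x-y-aj)\le\sum_{j=0}^{n_0-1}(x-aj).$$
This also holds if $n'<n_0$, because $x-aj>0$ for $j<n$.

The left side is at least $\int_0^\infty(x-y-au)_+\,du=(X-\Lambda)^2/(2a)$. The right side is at most
$$\int_{-1}^{n_0-1}(x-au)\,du=\frac{X^2-(X-an_0)^2}{2a}.$$
Therefore $(X-an_0)^2\le2\Lambda X-\Lambda^2$. Since $R\ge b(n_0-1)$, the lower bound follows. ∎

### The trajectory of the residual network

We first describe the sequence $\kappa_j$. The heavy-ball polynomial is positive at $1$, and its roots have positive sum and product $\beta\in[0,1)$. If they are real, they therefore satisfy $0\le\rho'\le\rho<1$. Solving the recurrence gives
$$\kappa_j=\sum_{i=0}^j\rho^i(\rho')^{j-i}\ge\rho^j\quad\text{(real roots)},\qquad\kappa_j=\rho^j\,\frac{\sin((j+1)\omega)}{\sin\omega}\quad\text{(non-real roots)}.\tag{6}$$
In both cases $|\kappa_j|\le(j+1)\rho^j$.

From now on, $c,C>0$ denote constants that may change from line to line. They depend on $\lambda,q_0,L,P,\nu$, and also on $\mu,\beta$ if $\beta>0$. With this convention,
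$$|\kappa_t-\beta\kappa_{t-1}|\le C\rho^{t/2},\qquad\mu\sum_{j\ge0}|\kappa_j|\,\rho^{-(j+1)/2}\le C.\tag{7}$$
For $\beta=0$, the second expression equals $\mu/(\sqrt\gamma(1-\sqrt\gamma))\le\sqrt2/\lambda$, so the constant is independent of $\mu$.

> **Lemma A.1.** For the network (1), there are a constant $C_0\ge1$ and a deterministic time $T_0\le C\log(pZ)/a$ with the following properties for each $l\in[L]$.
>
> (i) For $t\ge T_0$, we always have $\|W^l_t\|\le C_0$ and $\|\Gamma^l_t\|\le C_0$.
>
> (ii) Let $n\ge1$, $Bn\le cp$ and $T-n>T_0$. With probability at least $1-e^{-cp}$, for every $1\le n'\le n$,
> $$\prod_{i=1}^{b|\mathcal J|}\sigma_i(M_{T,n})\ge\prod_{j\in\mathcal J}(g|\kappa_j|)^b,$$
> where $\mathcal J=\{0\le j<n':\kappa_j\ne0\}$ and $g=\min\{1,c(\mu/B)^4\}$.

*Proof.* Let $v^l_j=\partial f/\partial h^l_j$ and $\delta^l_j=\partial f/\partial z^l_j$. Backpropagation gives
$$v^L_j=\frac{\zeta^{L+1}_j\odot w}{P\sqrt p},\qquad\delta^l_j=\xi^l_j\odot\phi'(z^l_j)\odot v^l_j,\qquad v^{l-1}_j=v^l_j+\zeta^l_j\odot\sum_o(W^{l,o})^\top\delta^l_{\pi_o^{-1}(j)}.\tag{8}$$
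With $\ell'=\partial\ell/\partial f$, the sample gradients are
$$
\begin{aligned}
\nabla_w\ell&=\frac{\ell'}{P\sqrt p}\sum_j\zeta^{L+1}_j\odot h^L_j,\\
\nabla_{W^{l,o}}\ell&=\ell'\sum_j\delta^l_j\big(\zeta^l_{\pi_o(j)}\odot h^{l-1}_{\pi_o(j)}\big)^\top,\\
\nabla_{W^0}\ell&=\ell'\sqrt p\sum_j\big(\phi'(\sqrt p\,W^0x_j)\odot v^0_j\big)x_j^\top .
\end{aligned}\tag{9}
$$
We always have $|\ell'|\le1$ and $0<\phi'\le1$. All entries of each $h^l_j$ lie in $(0,L+1]$.

**Step 1: upper bounds.** Write $|\cdot|_\infty$ for the largest absolute entry. Call a quantity at step $t$ *tame* if it is at most $C(1+(pZ)^C\rho^{t/2})$ for all $t$, all samples and all masks. Sums and products of tame quantities are tame.

Apply (2) with $n=T$ to any parameter block, and use (7). If $\sqrt p$ or $p$ times its gradient is tame, then the same multiple of the parameter is tame. Here size may be measured by the largest entry or by the largest row norm.

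By (9), $\sqrt p\,|w|_\infty$ is tame, and so is $p|v^L_j|_\infty$. Suppose that $p|v^l_j|_\infty$ is tame for all $j$. Then (9) shows that $p|W^l|_\infty$ is tame. By (8),
$$\max_j|v^{l-1}_j|_\infty\le\big(1+\nu p|W^l|_\infty\big)\max_j|v^l_j|_\infty ,$$
so $p|v^{l-1}_j|_\infty$ is tame. Descending to $l=0$, we find that the row norms of $\sqrt p\,W^0$ are tame as well.

After a time $T_0\le C\log(pZ)/a$, all these quantities are at most $C$. This proves (i). It also bounds $|f|$ and every preactivation by $C$. Consequently, from step $T_0$ on,
$$|\ell'|\ge c,\qquad\phi'(z^l_j)\ge c,\qquad h^l_j\ge h^0_j\ge c\qquad\text{entrywise}.\tag{10}$$

**Step 2: the readout has many large entries.** Fix $t>T_0$. Condition on all masks drawn before the last sample of step $t-1$. Then $w_t=w'-\frac\mu B\nabla_w\ell$, where $w'$ is fixed and the gradient belongs to that sample.

In channel $i$, this last increment is zero if $\zeta^{L+1}_{j,i}=0$ for all $j$. If instead $\zeta^{L+1}_{1,i}=1$, then by (9) and (10) its magnitude is at least $2u$, where $u=c\mu/(B\sqrt p)$.

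When $|w_i'|\ge u$, the first event implies $|w_{t,i}|\ge u$. When $|w'_i|<u$, the second event does. The events selected in this way are independent across channels, and each has probability at least $\min\{q_0^P,1-q_0\}$. By Chernoff's bound, the set
$$H_t=\{i:|w_{t,i}|\ge u\}$$
has at least $cp$ elements, except with probability $e^{-cp}$.

**Step 3: the gradients are dense.** Consider a sample used at step $t$. Its masks are independent of $H_t$. For each position $j$, let $E_j$ be the set of channels $i\in H_t$ such that

- $\xi^l_{j,i}=1$, and $\xi^l_{j',i}=0$ for all $j'\ne j$;
- $\zeta^{l'}_{j,i}=0$ for all $l<l'\le L$, and $\zeta^{L+1}_{j,i}=1$.

Let $E_j'$ be the set of channels with $\zeta^l_{j,i}=1$ and $\zeta^l_{j',i}=0$ for all $j'\ne j$. By Step 2 and Chernoff's bound, there is a constant $c_1>0$ such that all these $2P$ sets have at least $c_1p$ elements, except with probability $Ce^{-cp}$. Take $s=\lfloor c_1p/2\rfloor$.

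The gradient with respect to $W^{l,1}$ is $G=\ell'\Delta U^\top$, where $\Delta$ has columns $\delta^l_j$ and $U$ has columns $\zeta^l_j\odot h^{l-1}_j$. For $i\in E_j$, equation (8) gives $v^l_{j,i}=w_{t,i}/(P\sqrt p)$. So row $i$ of $\Delta$ has exactly one nonzero entry. It lies in column $j$ and has magnitude at least $c\mu/(Bp)$. Similarly, for $i\in E'_j$, row $i$ of $U$ has one nonzero entry, which lies in column $j$ and is at least $c$.

Let $y\in\mathbb R^P$ be a unit vector, and choose $j$ with $|y_j|\ge P^{-1/2}$. Deleting $s$ channels leaves at least $c_1p/2$ channels in each of $E_j$ and $E_j'$. Together with Step 1, this gives
$$\frac{c\mu}{B\sqrt p}\le\tau_s(\Delta y)\le\|\Delta y\|_2\le\frac C{\sqrt p},\qquad c\sqrt p\le\tau_s(Uy)\le\|Uy\|_2\le C\sqrt p .$$
It follows that $\theta(G)\ge c\mu/B$, where we use $\mu/B\le1/(4\lambda)$ for the row space. Also,
$$\sigma_P(G)\ge|\ell'|\,\sigma_P(\Delta)\,\sigma_P(U)\ge c\mu/B.$$
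Hence $\frac\mu B\psi(G)\ge c(\mu/B)^4\ge g$.

**Step 4: conclusion.** Apply Step 3 to the last $Bn$ samples, and apply Lemma 3.2 with $q=q_0^P$ and $k=PBn$. The total failure probability is at most
$$CBn\,e^{-cp}+2k(2ep/k)^ke^{-qs/8}.$$
Note that $(k/p)\log(2ep/k)\to0$ as $k/p\to0$. Choose the constant in the hypothesis $Bn\le cp$ small enough, which also forces $p$ to be large. Then $k\le p$, $s\ge1$, and the failure probability is at most $e^{-cp}$. ∎

### Proof of Theorem 3.4

Fix $l$ and write $W_t=W^l_t$. Since $2\mu\lambda\le a\le\min\{4\mu\lambda,\log2\}$, we have
$$b\le N,\qquad\log N\ge\tfrac13,\qquad\mu/B\ge c/N.$$
In particular, $\log(2C_0/g)\le C\log N$. Put $x=\log(1/\epsilon)\ge\log N$ and
$$n_0=\lceil\log(2C_0/g)/a\rceil,\qquad j_0=\lfloor x/a\rfloor,\qquad n=j_0+J.$$
Then $bn_0\le CN\log N$ and $bn\le CNx$. The hypothesis on $T$ gives $T-2J-n_0>T_0$.

Apply Lemma A.1(ii) to the pair $(T,n)$ and to each pair $(t,n_0)$ with $T-J<t\le T$. The hypothesis on $p$ allows this and gives $J+1\le p$. After decreasing $c$, all these events hold in all layers with probability at least $1-e^{-cp}$. The rest of the proof is deterministic.

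**Deficits.** For integers $j\ge0$, define
$$r_t(j)=\#\{i:\sigma_i(W_t)>C_0\gamma^j\},\qquad d_t(j)=bj-r_t(j).$$
The matrix $W_{t+1}-\gamma W_t$ has rank at most $b$. Therefore
$$d_{t+1}(j+1)\ge d_t(j).\tag{11}$$
Since $d_t(0)=0$ for $t\ge T_0$, we get $d_t(j)\ge0$ whenever $t-j\ge T_0$.

**Upper bound.** Let $T-J<t\le T$. The case $n'=1$ of Lemma A.1 gives $\|M_{t,n_0}\|\ge g$. Hence
$$\|W_t\|\ge g-C_0\gamma^{n_0}\ge g/2\ge C_0\gamma^{n_0}.$$
Since $\epsilon\ge\gamma^J$,
$$\operatorname{rank}_\epsilon(W_t)\le r_t(J+n_0)\le b(J+n_0)\le Nx+CN\log N.\tag{12}$$

**Lower bound.** We have $\epsilon\|W_t\|\le C_0\gamma^{j_0}$, so
$$\operatorname{rank}_\epsilon(W_t)\ge r_t(j_0)\ge Nx-b-d_t(j_0).\tag{13}$$
It remains to bound the deficits.

Let $M=M_{T,n}=W_T-\gamma^nW_{T-n}$. For $i\le bn$, write $\sigma_i(M)=2C_0\gamma^{y_i}$, where $y_i\ge0$. The case $n'=n$ of Lemma A.1 shows that the $y_i$ are finite and
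$$\sum_{i\le bn}y_i\le\frac{bn(n-1)}2+Nn\log\frac{2C_0}g .$$
If $y_i<j\le n$, then $\sigma_i(W_T)>2C_0\gamma^j-C_0\gamma^n\ge C_0\gamma^j$. For each $i$ there are at least $n-y_i$ such integers $j$. Thus $\sum_{j=0}^nr_T(j)\ge bn^2-\sum_iy_i$. Subtracting this from $\sum_{j=0}^nbj=bn(n+1)/2$ gives
$$\sum_{j=0}^nd_T(j)\le Nn\log\frac{2C_0}g\le CnN\log N.\tag{14}$$
Every term of this sum is nonnegative.

By (11), $d_{T-i}(j_0)\le d_T(j_0+i)$ for $0\le i<J$. Since $n\le2J$, equation (14) gives
$$\frac1J\sum_{i=0}^{J-1}d_{T-i}(j_0)\le CN\log N.$$
With (12) and (13), this proves (4).

Finally, let $d=d_T(j_0)\le bj_0$. The function $r_T$ is nondecreasing, so
$$d_T(j_0-i)\ge d-bi\ge d/2\qquad\text{for integers }0\le i\le d/(2b).$$
By (14), $d^2/(4b)\le CnN\log N$. Hence $d\le CN\sqrt{x\log N}$. With (12) and (13), this proves (3). ∎

### Proof of Theorem 3.5

Constants may now depend on all the fixed parameters, so $g$ is a constant. Fix $l$ and write $W_T=W^l_T$. By (2), (6) and Lemma A.1(i), whenever $T-n>T_0$,
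$$\|W_T-M_{T,n}\|\le C_1(n+1)\rho^n$$
for a constant $C_1$. Choose a constant $n_0\ge1$ for which the right side is at most $g/2$. Let $n$ be the least positive integer for which it is at most $g\epsilon/2$. Then $n=(1+o(1))\log(1/\epsilon)/a$.

With probability at least $1-e^{-cp}$, Lemma A.1(ii) holds for $(T,n_0)$ and $(T,n)$ in every layer. The first pair gives $g/2\le\|W_T\|\le C_0$. Therefore $M=M_{T,n}$ satisfies $\|W_T-M\|\le\epsilon\|W_T\|$, and
$$\#\{i:\sigma_i(M)>2C_0\epsilon\}\le\operatorname{rank}_\epsilon(W_T)\le r,\qquad r=b\cdot\#\{0\le j<n:\kappa_j\ne0\}.\tag{15}$$
By (6), $\kappa_j$ vanishes exactly when the roots are non-real, $\omega/\pi$ is rational and $Q$ divides $j+1$. So $r=(\chi+o(1))bn$, which proves the upper bound.

For the lower bound, list the nonzero values $|\kappa_j|$ with $j<n$, each repeated $b$ times, as $\kappa^*_1\ge\dots\ge\kappa^*_r$. Remove from $M$ the $\lfloor(i-1)/b\rfloor$ batches with the largest values of $|\kappa_j|$. This changes $M$ by rank at most $i-1$, so
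$$\sigma_i(M)\le C_2\,n\,\kappa_i^*,\qquad C_2=\max\{1,\mu C_0\}.$$
Lemma A.1 gives $\prod_{i\le r}\sigma_i(M)\ge g^r\prod_{i\le r}\kappa_i^*$. Hence
$$\sum_{i\le r}\log\frac{C_2n\kappa_i^*}{\sigma_i(M)}\le r\log\frac{C_2n}g,$$
and each term is nonnegative. At most $O(\sqrt n\log n)$ terms exceed $\sqrt n$. All other indices satisfy $\sigma_i(M)\ge e^{-\sqrt n}\kappa_i^*$. By (15),
$$\operatorname{rank}_\epsilon(W_T)\ge b\cdot\#\{0\le j<n:|\kappa_j|>2C_0\epsilon e^{\sqrt n}\}-o(n).\tag{16}$$

Fix a small $\eta>0$. We claim that the set of $j$ with $|\kappa_j|\ge\eta\rho^j$ has density at least $\chi-\eta$. For real roots, it contains every $j$ by (6). For rational $\omega/\pi$, it contains every $j$ with $\kappa_j\ne0$, once $\eta$ is small. For irrational $\omega/\pi$, the sequence $(j+1)\omega$ is equidistributed modulo $\pi$, so the density is at least $1-\frac2\pi\arcsin\eta\ge1-\eta$.

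Every such $j\le(1-\eta)n$ has $|\kappa_j|\ge\epsilon^{1-\eta+o(1)}$, while the threshold in (16) is $\epsilon^{1+o(1)}$. Therefore
$$\operatorname{rank}_\epsilon(W_T)\ge\big((\chi-\eta)(1-\eta)-o(1)\big)\,bn .$$
The error terms depend only on $\epsilon$, $\eta$ and the fixed parameters. Since $\eta$ can be arbitrarily small, the theorem follows. ∎
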